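\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\UU}{\mathscr U}
\newcommand{\F}{\mathscr F}
\newcommand{\uad}{\mathscr U_{\mathsf{ad}}}
\newcommand{\Uad}{U_{\mathsf{ad}}}
\newcommand{\Dx}{\mathscr D_{\mathsf x}}
\newcommand{\Dy}{\mathscr D_{\mathsf y}}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\su}{\mathsf u}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tu}{\tilde u}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
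\newtheorem{remark}[theorem]{Remark}

\title{A Short Existence Proof for Optimal Controls of a Class of\\ Differential-Algebraic Equations from District Heating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of J\"akle, Reichle and Volkwein on the existence of optimal controls for a semi-explicit differential-algebraic equation (DAE) with box constraints on the control. As in their work, the differential equation is affine in the control and the algebraic variable, the latter follows a given control-affine solution of the algebraic equation, and the data satisfy local bounds and Lipschitz conditions. States are assumed to exist on the whole horizon, and the cost is weakly lower semicontinuous. The proof rests on one inequality, evaluated at the first time a trajectory reaches the boundary of a tube. It needs no a-priori bound for the states, no compact embedding and no truncation of the equation.
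\end{abstract}

\section{Introduction}
\label{sec:1}

District heating networks carry hot water from a plant to many households. When demand and supply vary in time, running such a network at low cost is an optimal control problem. After discretization in space the heat transport in the pipes becomes a system of ordinary differential equations, to which the junctions, the consumers and the plant add algebraic relations; see \cite{JRV,KMS}. The resulting differential-algebraic equation (DAE) has singular coefficients, because the flow velocities are inversely proportional to temperature differences. This calls for an existence theory under local hypotheses.

For the model with partial differential equations, well-posedness and some optimal control problems are treated in \cite{BEGR}. For DAEs with linear growth, Roub\'\i\v cek and Val\'a\v sek \cite{RV} obtain optimal controls from the Filippov--Roxin theory. J\"akle, Reichle and Volkwein \cite[Theorem~3.9]{JRV} replace the growth condition by an affine structure and solvability on the whole horizon. They bound the states in $H^1$, extract a uniformly convergent subsequence and show that its limit solves the DAE. (Statement numbers and comments on \cite{JRV} refer to the arXiv version.)

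A second classical route avoids the identification of a limit. One subtracts the equation for the limit control and estimates the difference of the states. This was done by Ball, Marsden and Slemrod \cite[Theorem~3.6]{BMS} for bilinear systems, and by Sontag \cite[Chapter~2]{Son} and Tr\'elat \cite[Proposition~3.3]{Tre} for control-affine ordinary differential equations; recent uses include \cite{CPSA,ED}. For locally Lipschitz data, as in \cite{Tre}, one truncates the vector fields, proves that a forcing term tends to zero uniformly, applies Gronwall's lemma and removes the truncation. This route is the closest to ours, and we take the splitting \eqref{eq:split} from it. Our other tool is the first-contact argument from the theory of differential inequalities; see \cite{Wal}.

The problem studied in \cite{JRV} is
\begin{equation}
\tag{\textbf P}\label{eq:P}
\min J(x,y,u)\quad\text{subject to }u\in\uad\text{ and \eqref{eq:DAE}},
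\end{equation}
where $\uad$ is given by box constraints and, for almost all (f.a.a.) $t\in I=[t_0,t_f]$,
\begin{equation}
\label{eq:DAE}
\begin{aligned}
\dot x(t)&=f(t,x(t),y(t),u(t)),\qquad x(t_0)=x_0,\\
0&=g(t,x(t),y(t),u(t)).
\end{aligned}
\end{equation}
As in \cite{JRV}, the algebraic equation is resolved by a given function, $y(t)=\sy(t,x(t),u(t))$; cf.\ Remark~\ref{rem:setting}-2).

This note contributes the following. (i) We reprove \cite[Theorem~3.9]{JRV} without using any result of that paper: \eqref{eq:P} has a solution if $f$ and $\sy$ have the affine structure and local regularity stated in Section~\ref{sec:2}, every admissible control has a state on $I$, and $J$ is weakly lower semicontinuous. (ii) The four steps of the second route are replaced by the single inequality \eqref{eq:contact}. Since $\dot x$ and $y$ are treated as one vector, the algebraic variable needs no limit argument of its own. (iii) The states need not lie in a common ball, $J$ need not be non-negative, and uniqueness of the state comes out of the proof.

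Section~\ref{sec:2} contains the hypotheses on the DAE and a Lipschitz estimate, whose elementary verification is in Appendix~\ref{app:A}. The existence theorem is proved in Section~\ref{sec:3}. Appendix~\ref{app:B}, which is not needed for the theorem, shows that states always exist on a short horizon.

\section{The state equations}
\label{sec:2}

Let $t_0<t_f$, let $\Dx\subset\R^{n_\sx}$ and $\Dy\subset\R^{n_\sy}$ be non-empty and open, and let $x_0\in\Dx$. For vectors $u_{\mathsf a}\le u_{\mathsf b}$ in $\R^{n_\su}$ we put $\Uad=\{\su\,|\,u_{\mathsf a}\le\su\le u_{\mathsf b}\}$ and
\[
\UU=L^2(I;\R^{n_\su}),\qquad \uad=\{u\in\UU\,|\,u(t)\in\Uad\text{ f.a.a. }t\in I\}.
\]
We write $|\cdot|$ for the Euclidean and the Frobenius norm. The state spaces are $\Y=L^2(I;\R^{n_\sy})$ and the space $\X=AC(I;\R^{n_\sx})$ of absolutely continuous functions, with norm $\max_I|x|+\int_I|\dot x|\dd t$.

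A function $\varphi(t,z)$, with $t\in I$ and $z$ in an open set, is a \emph{Carath\'eodory function} if it is measurable in $t$ for all $z$ and continuous in $z$ f.a.a.\ $t$. Then $\varphi(\cdot,z(\cdot))$ is measurable for every continuous curve $z$. We call $\varphi$ \emph{locally $L^4$-bounded}, respectively \emph{locally $L^4$-Lipschitz}, if for each point there are a neighborhood $N$ and $m\in L^4(I)$ such that, f.a.a.\ $t$ and all $z,z'\in N$,
\[
|\varphi(t,z)|\le m(t),\qquad\text{respectively}\qquad|\varphi(t,z)-\varphi(t,z')|\le m(t)\,|z-z'|.
\]

\begin{assumption}
\label{ass:f}
On $I\times\Dx\times\Dy\times\Uad$ we have
\[
f(t,\sx,\eta,\su)=f_1(t,\sx)\eta+f_2(t,\sx)\su+f_3(t,\sx),
\]
where
\begin{enumerate}
\item[1)] $f_1,f_2,f_3$ are locally $L^4$-bounded Carath\'eodory functions on $I\times\Dx$;
\item[2)] $f$ is locally $L^4$-Lipschitz in $(\sx,\eta)$, with $N$ and $m$ independent of $\su\in\Uad$.
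\end{enumerate}
\end{assumption}

\begin{assumption}
\label{ass:y}
A function $\sy(t,\sx,\su)=\sy_1(t,\sx)\su+\sy_2(t,\sx)$ is given such that
\begin{enumerate}
\item[1)] $\sy(t,\sx,\su)\in\Dy$ and $g(t,\sx,\sy(t,\sx,\su),\su)=0$ f.a.a.\ $t$ and all $(\sx,\su)\in\Dx\times\Uad$;
\item[2)] $\sy_1,\sy_2$ are locally $L^4$-bounded, locally $L^4$-Lipschitz Carath\'eodory functions on $I\times\Dx$.
\end{enumerate}
\end{assumption}

\begin{definition}
\label{def:state}
A \emph{state} for $u\in\uad$ is a solution $(x,y)\in\X\times\Y$ of \eqref{eq:DAE} with $x(I)\subset\Dx$ and $y(t)=\sy(t,x(t),u(t))$ f.a.a.\ $t$. States on a subinterval $[t_0,t_e]$ are defined likewise. The \emph{feasible set} $\F$ of \eqref{eq:P} consists of all $(x,y,u)$ such that $u\in\uad$ and $(x,y)$ is a state for $u$ on $I$.
\end{definition}

\begin{remark}
\label{rem:setting}
\begin{enumerate}
\item[1)] Our assumptions are contained in \cite[Assumptions~3.1 and~3.2]{JRV}. The Lipschitz modulus of $f$ is written there as $\alpha_1(t)|\su|+\alpha_2(t)$ with $\alpha_1,\alpha_2\in L^4(I)$, which is equivalent since $\Uad$ is bounded.
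\item[2)] The set $\F$ is the one over which the proof of \cite[Theorem~3.9]{JRV} minimizes. If every control has a state and \eqref{eq:DAE} has no further solution, as is stated in \cite[Remark~3.7]{JRV}, then $\F$ comprises all solutions of \eqref{eq:DAE}. If $g$ has other roots, they cannot be admitted in general. Take scalar variables, $\Dx=\R$, $\Dy=\R\setminus\{0\}$, $f=\eta$, $g=\eta^2-1$, $\sy\equiv1$, $x_0=0$ and $J=\int_Ix^2\dd t$. Every sawtooth function with slopes $\pm1$ starting at $0$ gives a solution of \eqref{eq:DAE}. The infimum over all solutions is therefore $0$, and it is not attained.\hfill$\Diamond$
\end{enumerate}
\end{remark}

We stack the two unknowns $\dot x$ and $y$. A state satisfies
\begin{equation}
\label{eq:G}
\begin{pmatrix}\dot x(t)\\ y(t)\end{pmatrix}=G(t,x(t),u(t)),\qquad
G(t,\sx,\su):=\begin{pmatrix}f(t,\sx,\sy(t,\sx,\su),\su)\\ \sy(t,\sx,\su)\end{pmatrix},
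\end{equation}
and $G$ is affine in $\su$, with linear part
\[
A(t,\sx):=\begin{pmatrix}f_1(t,\sx)\sy_1(t,\sx)+f_2(t,\sx)\\ \sy_1(t,\sx)\end{pmatrix}.
\]
The local estimates pass from the data to $G$ and $A$, because a product of two $L^4$ functions lies in $L^2$. The computation is carried out in Appendix~\ref{app:A}.

\begin{lemma}
\label{lem:lip}
Let Assumptions~\ref{ass:f} and~\ref{ass:y} hold and let $K\subset\Dx$ be compact. Then there are $\rho>0$ and a non-negative $\ell\in L^2(I)$ such that the closed balls $\overline B_\rho(\xi)$, $\xi\in K$, lie in $\Dx$ and
\begin{equation}
\label{eq:lip}
|A(t,\sx)|\le\ell(t),\qquad|G(t,\sx,\su)-G(t,\sx',\su)|\le\ell(t)\,|\sx-\sx'|
\end{equation}
f.a.a.\ $t\in I$ and for all $\xi\in K$, $\sx,\sx'\in\overline B_\rho(\xi)$ and $\su\in\Uad$.
\end{lemma}

\section{The optimal control problem}
\label{sec:3}

\subsection{Continuity of the control-to-state operator}

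The last hypothesis on the DAE in \cite{JRV} is that the common existence time of the states is $t_f$; see \cite[Assumption~3.6]{JRV}. We need only the following part of it.

\begin{assumption}
\label{ass:global}
Every $u\in\uad$ has a state on $I$.
\end{assumption}

This can always be arranged by shortening the horizon (Appendix~\ref{app:B}). The next lemma contains the main argument.

\begin{lemma}
\label{lem:cont}
Let Assumptions~\ref{ass:f} and~\ref{ass:y} hold. Let $u_k,\tu\in\uad$ have states $(x_k,y_k)$ and $(\tx,\ty)$ on $I$, and let $u_k\wto\tu$ in $\UU$. Then $x_k\to\tx$ uniformly on $I$, and $(x_k,y_k)\wto(\tx,\ty)$ in $\X\times\Y$.
\end{lemma}

\begin{proof}
Take $\rho$ and $\ell$ from Lemma~\ref{lem:lip} for $K=\tx(I)$, and put $d_k=x_k-\tx$. By \eqref{eq:G},
\begin{equation}
\label{eq:split}
\begin{pmatrix}\dot d_k\\ y_k-\ty\end{pmatrix}
=\underbrace{G(\cdot,x_k,u_k)-G(\cdot,\tx,u_k)}_{=:\,r_k}+\underbrace{A(\cdot,\tx)(u_k-\tu)}_{=:\,h_k}.
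\end{equation}
Here $|r_k|\le\ell\,|d_k|$ almost everywhere on the set where $|d_k|\le\rho$. Moreover, $h_k\wto0$ in $L^2$. Indeed, the $h_k$ are bounded in $L^2$ because $|h_k|\le|u_{\mathsf b}-u_{\mathsf a}|\,\ell$, so it suffices to test with bounded functions $\varphi$. For these $A(\cdot,\tx)^\top\varphi\in\UU$, and $u_k\wto\tu$ gives $\int_I\varphi^\top h_k\dd t\to0$.

Let $w(t)=\exp\int_{t_0}^t\ell\dd s$, so that $\int_{t_0}^t\ell w\dd s=w(t)-1$. Fix $0<\eps\le\rho/w(t_f)$. We claim that
\begin{equation}
\label{eq:tube}
|d_k|<\eps w\quad\text{on }I\text{ for all large }k.
\end{equation}
Suppose not. Since $d_k(t_0)=0$, along a subsequence there is a first time $\tau_k$ with $|d_k(\tau_k)|=\eps w(\tau_k)$, and we may assume $\tau_k\to\tau\in I$. On $[t_0,\tau_k]$ we have $|d_k|\le\eps w\le\rho$, and hence $|r_k|\le\eps\ell w$. Integrating the first row of \eqref{eq:split} yields
\begin{equation}
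\label{eq:contact}
\eps w(\tau_k)=|d_k(\tau_k)|\le\eps\big(w(\tau_k)-1\big)+\bigg|\int_{t_0}^{\tau_k}h_k\dd t\bigg|.
\end{equation}
The terms $\eps w(\tau_k)$ cancel, and we are left with
\[
\eps\le\bigg|\int_{t_0}^{\tau}h_k\dd t\bigg|+|\tau_k-\tau|^{1/2}\,\|h_k\|_{L^2}\longrightarrow0.
\]
This contradiction proves \eqref{eq:tube}. As $\eps$ can be arbitrarily small, $d_k\to0$ uniformly.

For large $k$ we now have $\|r_k\|_{L^2}\le\|\ell\|_{L^2}\max_I|d_k|\to0$. So \eqref{eq:split} shows that $\dot d_k\wto0$ and $y_k\wto\ty$ in $L^2$. Integration from $t_0$ is a bounded linear map from $L^2$ to $\X$, whence $d_k\wto0$ in $\X$.
\end{proof}

\begin{remark}
Applied to a constant sequence, Lemma~\ref{lem:cont} shows that a control has at most one state. If Assumption~\ref{ass:global} holds as well, the control-to-state operator $\mathcal S:\uad\to\X\times\Y$ is thus well-defined and weakly sequentially continuous.\hfill$\Diamond$
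\end{remark}

\subsection{Existence of a minimizer}

The following theorem contains \cite[Theorem~3.9]{JRV}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:f}, \ref{ass:y} and~\ref{ass:global} hold, and let $J:\X\times\Y\times\uad\to\R$ be weakly sequentially lower semicontinuous. Then \eqref{eq:P} has a solution, that is, $J$ attains its minimum on $\F$.
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:global} the set $\F$ is non-empty. Choose $(x_k,y_k,u_k)\in\F$ with $J(x_k,y_k,u_k)\to\inf_\F J\in[-\infty,\infty)$. Since $\uad$ is bounded, closed and convex in the Hilbert space $\UU$, we may assume $u_k\wto\tu\in\uad$. Let $(\tx,\ty)$ be a state for $\tu$, which exists by Assumption~\ref{ass:global}. Lemma~\ref{lem:cont} gives $(x_k,y_k,u_k)\wto(\tx,\ty,\tu)\in\F$, and therefore
\[
J(\tx,\ty,\tu)\le\liminf_{k\to\infty}J(x_k,y_k,u_k)=\inf_\F J.\qedhere
\]
\end{proof}

\begin{remark}
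We indicate why the steps of the earlier proofs are not needed.
\begin{enumerate}
\item[1)] In \cite[Appendix~B]{JRV} the limit state is produced by compactness. This requires a common ball for all states, a bound in $H^1$ and the compact embedding of $H^1$ into the continuous functions. Dominated convergence is then used to identify the limit, and once more, in the proof of the theorem, to treat $y$. Here $(\tx,\ty)$ is a state from the outset, and the data are estimated only near the one curve $\tx$.
\item[2)] In \cite[Section~3]{Tre} the truncation makes the Lipschitz estimate available at all times, and an equicontinuity lemma supplies the uniformly small forcing term for Gronwall's lemma; \cite[Lemma~3.7]{BMS} has the same purpose. In \eqref{eq:contact} the Lipschitz estimate is used only before $\tau_k$, where it holds by the definition of $\tau_k$. Its contribution is absorbed by the choice of $w$, and the integral of $h_k$ is needed at the single time $\tau_k$.\hfill$\Diamond$
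\end{enumerate}
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:lip}}
\label{app:A}

Fix $\eta_\circ\in\Dy$ and a point $\sx_\circ\in K$. Since $\Uad$ is bounded, Assumptions~\ref{ass:f} and~\ref{ass:y} provide $r>0$ and $m\in L^4(I)$ such that the following holds f.a.a.\ $t$, for all $\sx,\sx'\in B_r(\sx_\circ)\subset\Dx$ and for all $\su\in\Uad$. With $m=m(t)$ and
\[
\eta=\sy(t,\sx,\su),\qquad\eta'=\sy(t,\sx',\su),\qquad\psi=f(t,\sx,\cdot\,,\su)-f(t,\sx',\cdot\,,\su),
\]
the numbers $|f_1(t,\sx)|$, $|f_2(t,\sx)|$, $|\sy_1(t,\sx)|$ and $|\eta-\eta_\circ|$ are at most $m$, and
\[
|\eta-\eta'|\le m\,|\sx-\sx'|,\qquad|\psi|\le m\,|\sx-\sx'|\quad\text{on }\overline B_r(\eta_\circ)\subset\Dy.
\]
The point $\eta$ need not lie in this ball. However, $\psi$ is affine, and its linear part, which equals $\frac12(\psi(\eta_\circ+v)-\psi(\eta_\circ-v))$ at any $v$ with $|v|=r$, has operator norm at most $m|\sx-\sx'|/r$. Hence $|\psi(\eta)|\le(m+m^2/r)|\sx-\sx'|$. Since
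\[
G(t,\sx,\su)-G(t,\sx',\su)=\begin{pmatrix}\psi(\eta)+f_1(t,\sx')(\eta-\eta')\\ \eta-\eta'\end{pmatrix}
\quad\text{and}\quad|A(t,\sx)|\le m^2+2m,
\]
both estimates in \eqref{eq:lip} hold on $B_r(\sx_\circ)$ with the function $2m+(1+1/r)m^2\in L^2(I)$.

Finitely many of the balls $B_{r/2}(\sx_\circ)$ cover $K$. Let $\rho$ be the smallest of their radii and $\ell$ the sum of the corresponding functions. Every $\overline B_\rho(\xi)$ with $\xi\in K$ lies in one of the doubled balls, which proves the lemma.\hfill$\square$

\section{Existence of states on a short horizon}
\label{app:B}

We check that Assumptions~\ref{ass:f} and~\ref{ass:y} imply Assumption~\ref{ass:global} once $t_f$ is replaced by a suitable $t_e>t_0$. This is the usual contraction argument, with $t_e$ chosen as in \cite[Appendix~A]{JRV}.

Take $\rho$ and $\ell$ from Lemma~\ref{lem:lip} for $K=\{x_0\}$. The local $L^4$-bounds give $\beta\in L^2(I)$ with $|G(t,x_0,\su)|\le\beta(t)$ f.a.a.\ $t$ and all $\su\in\Uad$. Thus $|G|\le\rho\ell+\beta$ on $\overline B_\rho(x_0)$. Let $t_e\in(t_0,t_f]$ satisfy
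\[
\int_{t_0}^{t_e}\ell\dd t<1\qquad\text{and}\qquad\int_{t_0}^{t_e}(\rho\ell+\beta)\dd t\le\rho.
\]
For every $u\in\uad$ the map
\[
x\longmapsto x_0+\int_{t_0}^{\,\cdot}f\big(s,x(s),\sy(s,x(s),u(s)),u(s)\big)\dd s
\]
is then a contraction of the complete metric space $C([t_0,t_e];\overline B_\rho(x_0))$ into itself. Its fixed point $x$ is absolutely continuous, and $y=\sy(\cdot,x,u)$ satisfies $|y|\le\rho\ell+\beta\in L^2$. Hence $(x,y)$ is a state for $u$ on $[t_0,t_e]$.\hfill$\square$

\end{document}
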